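# Popularity Ranking Is Nearly Optimal for Edge Caching When Only the Requested Content Changes Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an edge cache that holds $k$ equal-sized contents and can store a content only when it is requested. The usual policy keeps the contents of highest current popularity. We compare it with the optimal causal policy, which knows the law of the request process. Suppose that each request changes the popularity ranking only by moving the requested content. The process may otherwise be arbitrarily nonstationary and correlated. We prove that, given the correct ranking, the policy has at most $1+O(1/\Delta)$ times the expected misses of the optimal policy with $k-\Delta$ slots, uniformly in $k$. At equal cache sizes, its hit rate is within $O(1/\sqrt k)$ of the optimum. No policy that sees only past requests and popularities up to the present can improve either worst-case rate. For general processes, prediction errors and rank changes add terms whose coefficients do not depend on $k$. This yields a regret bound for learning a well-specified logistic preference model with one-time requests and mobile users, using a learning rule that is not computationally efficient.

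## I. Introduction

Learning based edge caching usually has two stages: it predicts popularity, and then it keeps the most popular contents. Jiang *et al.* [1] followed this design for fog radio access networks. Their users request each content at most once, a behavior also observed in [2], so every request lowers the residual popularity of its content. Their cache maintains a priority queue of residual popularities and does not prefetch. They posed the problem of maximizing the hit rate over all caching policies. Their analysis, however, assumes that the requests for a content fall within one period, and compares with the most popular contents of that period.

This leaves open whether the second stage is sound, even with perfect predictions. An evicted content cannot be recovered until it causes a miss, and meanwhile the contents preferred to it lose popularity. The cache therefore need not hold the $k$ most popular contents, and a policy that plans ahead can do better.

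When prefetching is free, caching the contents of highest current request intensity is optimal. This underlies the policy of [3] and the upper bound of [4]. Without prefetching, Aho, Denning and Ullman [5] proved that evicting the least probable content is optimal if the ranking never changes. One-time requests violate this condition. Optimal or asymptotically optimal policies are also known for stationary semi-Markov modulated requests [6] and for the LRU stack model [7].

For general known sources, the dominating distribution rule [8] uses the probabilities that one content is next requested before another. It is within a factor of 2 of the optimal causal policy [9], and this factor is tight for that family of rules [10]. The classical way to reduce such ratios is to add memory. With $\Delta$ spare slots, the deterministic worst-case ratio against the offline optimum is $k/(\Delta+1)$ [11], so $\Delta$ must grow in proportion to $k$.

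We consider *rank-stable* processes, in which the requested content may move anywhere in the popularity ranking while the others keep their relative order. Our contributions are the following.

1. We show that, for these processes, $O(1/\epsilon)$ spare slots bring the correctly ranked policy within a factor $1+\epsilon$ of the optimal expected number of misses. The number of spare slots does not depend on the cache size, the library or the horizon.
2. We deduce a hit rate gap of $O(1/\sqrt k)$ without spare slots. Both bounds extend to arbitrary processes and rankings, with additive terms for prediction error and rank changes.
3. We prove that both worst-case rates are optimal among popularity based policies. Without rank stability, even exact popularities can leave a constant gap.
4. For a well-specified logistic preference model with one-time requests, we bound the regret of a loss-triggered learning policy against the optimal causal policy.

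Section II gives the model and Section III the policy. Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. System Model

### A. Edge Caching Scenario

As in [1], the access points of a region act as one cache with room for $k\ge1$ equal-sized contents. Requests $f_1,\dots,f_D$ arrive from a countable library. Let $\mathcal I_d$ be all the information available after request $d$, which may include users, features and content releases. The *popularity* of $f$ before request $d$ is
$$p_d(f)=\mathbb P(f_d=f\mid\mathcal I_{d-1}).$$
The law of the process is arbitrary, except that it does not depend on the caching decisions.

Our main example is a dynamic version of the preference model of [1]. There are $U$ users, with preference vectors $\boldsymbol w_u\in[-W,W]^N$, where $W\ge1$. Content $f$ has features $\boldsymbol x_f\in[0,1]^N$ and a release index $r_f$. A pair $(u,f)$ is *eligible* if $u$ is in the region, $f$ has been released, and $u$ has not yet requested $f$. The eligible set for request $d$ is finite, nonempty and known from $\mathcal I_{d-1}$. Releases and user movements are otherwise arbitrary. Request $d$ is the eligible pair $(u,f)$ with probability proportional to
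$$\gamma^{\,d-r_f}\,\sigma(\boldsymbol w_u^{T}\boldsymbol x_f),\qquad \sigma(z)=\frac1{1+e^{-z}},\tag{1}$$
where $\gamma\in(0,1]$ is a known aging factor. Only Theorem 4 assumes this model.

### B. Problem Formulation

A *causal policy* $\Phi$ of size $k$ chooses $\mathcal I_d$-measurable sets $\mathcal G_d$ with
$$\mathcal G_0=\emptyset,\qquad \mathcal G_d\subseteq\mathcal G_{d-1}\cup\{f_d\},\qquad|\mathcal G_d|\le k.$$
Random seeds are independent of the process and are included in $\mathcal I_0$. Request $d$ is a miss if $f_d\notin\mathcal G_{d-1}$. Let $L(\Phi)$ be the expected number of misses, and let $\mathcal H(\Phi)=1-L(\Phi)/D$ be the hit rate. The benchmarks are
$$L_k^*=\inf_\Phi L(\Phi),\qquad\mathcal H_k^*=1-L_k^*/D.$$
The infimum is over all causal policies of size $k$, which may know the law of the process and use unlimited computation.

## III. The Popularity Ranking Based Edge Caching Policy

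### A. Policy Description

A *ranking* is a sequence of $\mathcal I_d$-measurable total orders $\succ_d$ on the sets $\mathcal K_d=\{f_1,\dots,f_d\}$. After request $d$, the *ranking policy* $\Phi_k$ keeps the $k$ highest contents of $\mathcal G_{d-1}\cup\{f_d\}$ under $\succ_d$, or all of them if they fit.

This policy is not new. It is a priority rule of the kind studied in [12]. It is also the eviction rule of [1], provided that admission is decided with the score after the request.

### B. Prediction Error and Rank Changes

The *prediction error* at request $d$ is
$$e_d=\min_q\sum_{f\in\mathcal K_{d-1}}|p_d(f)-q(f)|,$$
where $q$ ranges over the nonnegative functions that are nonincreasing from the top of $\succ_{d-1}$ to the bottom. Thus $e_d=0$ whenever the order is correct.

To measure *rank changes*, restrict $\succ_{d-1}$ and $\succ_d$ to $\mathcal K_{d-1}\setminus\{f_d\}$. Let $\mathcal T_l$ and $\mathcal T_l'$ be their respective sets of $l$ highest contents, and put
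$$\kappa_d=\min\Big\{k,\ \max_{l\ge0}|\mathcal T'_l\setminus\mathcal T_l|\Big\},\qquad \mathcal E=\mathbb E\sum_{d=1}^D(e_d+\kappa_d).$$
Moving the requested content is free. Moving $j$ other contents costs at most $j$, and a complete re-sorting costs at most $k$.

A process is *rank-stable* if some ranking has $\mathcal E=0$. Examples are independent identically distributed requests, sampling without replacement, and Pólya urns. Model (1) with a fixed population is also rank-stable, for all preferences and release times. Indeed, popularity there is proportional to the score
$$\gamma^{-r_f}\sum_{u:\,(u,f)\text{ eligible}}\sigma(\boldsymbol w_u^T\boldsymbol x_f),\tag{2}$$
which for a released content changes only when that content is requested. Ties are broken by content index.

### C. Loss-Triggered Preference Learning

When the preferences in (1) are unknown, we use the idea from [1] of retraining only when the monitored loss is too large.

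Let $\Theta\subset[-W,W]^{UN}$ be an evenly spaced grid with $\lceil2WND\rceil+1$ points per coordinate, including the endpoints. Put
$$\Gamma=1+\ln(|\Theta|D)=O\big(UN\ln(2WND)\big).$$
Let $\ell_d(\theta)$ be the cumulative logarithmic loss of model $\theta$ on the first $d$ user-content pairs. The learning policy works as follows.

1. Initially, list $\Theta$ in uniformly random order.
2. After request $d$, permanently discard every $\theta$ with $\ell_d(\theta)>\min_{\theta'\in\Theta}\ell_d(\theta')+\Gamma$.
3. Run the ranking policy with the scores (2) of the first surviving model. If none survives, keep the current model.

## IV. Performance Analysis

Throughout, $C$ denotes a universal constant, which may differ between statements.

### A. The Upper Bound on the Number of Misses

**Theorem 1.** *For every request process, every ranking and every integer $0\le\Delta\le k$,*
$$L(\Phi_k)\le\min\Big\{2,\ 1+\frac C\Delta\Big\}\,L^*_{k-\Delta}+C\mathcal E,$$
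*where the minimum is $2$ for $\Delta=0$.*

*Proof:* See Appendix A.

The factor 2 parallels the guarantee of [9]. The main assertion is the factor $1+C/\Delta$. It says that, for a rank-stable process, a bounded number of spare slots recovers all but a small fraction of what planning can gain.

The proof lists the contents held by exactly one of the two caches in rank order, and tracks the competitor's largest surplus over an initial segment of this list. An eviction by the ranking policy can only raise surpluses that remain at or below $-\Delta$. This margin lets us smooth the maximum on the scale $\Delta$, so that random fluctuations cost only $O(1/\Delta)$ per miss.

### B. The Lower Bound on the Cache Hit Rate

**Theorem 2.** *For every request process and every ranking,*
$$\mathcal H_k^*-\mathcal H(\Phi_k)\le C\left(\sqrt{\frac{\mathcal H_k^*(1-\mathcal H_k^*)}{k}}+\frac1k+\frac{\mathcal E}{D}\right).$$

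*Proof:* See Appendix B.

Here both caches have the same size. When $\mathcal E=0$, the gap is $O(1/\sqrt k)$ at every horizon. In that case the ratio $\mathcal H(\Phi_k)/\mathcal H_k^*$ also tends to one whenever $k\mathcal H_k^*\to\infty$, so the bound covers low hit rates.

### C. The Limits of Popularity Prediction

Call a causal policy *popularity based* if $\mathcal G_d$ is a function only of $f_1,\dots,f_d$, the exact popularities $p_1,\dots,p_{d+1}$, the orders $\succ_1,\dots,\succ_d$ and a random seed. The ranking policy is one such policy.

**Theorem 3.** *Let $\Phi$ be a popularity based policy of size $k$.*

*(a) Let $\Delta$ be an integer with $0\le\Delta\le\sqrt k/50$, and let $D$ be a multiple of $4(k-\Delta)$. There are a process that requests each content at most twice and a ranking with $\mathcal E=0$ such that*
$$\mathcal H^*_{k-\Delta}-\mathcal H(\Phi)\ge\frac1{150\sqrt k}.$$

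*(b) Let $D$ be a multiple of $3k+1$. There are a process and a ranking with all $e_d=0$ and $\mathcal E\le D/3$ such that $\mathcal H_k^*-\mathcal H(\Phi)\ge1/8$.*

*(c) For every $k$ there are a process and a ranking with $\mathcal E=0$ such that $\liminf_{D\to\infty}L(\Phi_k)/L_k^*\ge7/6$.*

*Proof:* See Appendix C.

With $\Delta=0$, part (a) matches the rate $1/\sqrt k$ of Theorem 2. With $k=2500\Delta^2$, it gives a miss ratio of at least $1+1/(7500\Delta)$. Hence the rate in Theorem 1 is the best that holds uniformly in $k$. Part (b) shows that rank changes must be paid for. Part (c) shows that the miss ratio of the ranking policy need not approach one without spare slots.

### D. The Regret Bound with Learned Preferences

**Theorem 4.** *Suppose that requests follow (1) and that the set of users in the region changes at most $T$ times. The policy $\Phi$ of Section III-C satisfies*
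$$\mathcal H_k^*-\mathcal H(\Phi)\le C\left(\frac1{\sqrt k}+\frac\Gamma{\sqrt D}+\frac{k(\Gamma+T)}D\right).$$
*The expected number of models that it uses is at most $\Gamma$.*

*Proof:* See Appendix D.

Unlike the regret bound in [1], this one compares with the optimal causal policy and allows the requests for a content to span any number of periods. Its term of order $D^{-1/2}$ is not multiplied by the cache size. The guarantee is statistical only, since $\Theta$ has exponential size.

## V. Conclusions

We have determined, up to constant factors, the worst-case loss from caching by current popularity when only the requested content changes rank. It is of order $1/\Delta$ in relative misses with $\Delta$ spare slots, and of order $1/\sqrt k$ in hit rate with none.

Our constants are large: the proof gives $C=7\cdot10^6$ in Theorem 1. Apart from the factor 2, the upper bounds therefore establish rates and not numerical guarantees for practical cache sizes. The lower bounds concern the whole rank-stable class, and faster rates may hold for model (1). Sharp constants and an efficient learning rule remain open.

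## Appendix

### A. Proof of Theorem 1

**1) Profiles.** Fix a causal competitor of size $k-\Delta$ with expected number of misses $L'$.

Add $k$ dummy contents that are never requested and stay in a fixed order at the bottom of the ranking. Start the ranking policy with all of them, which does not change the real contents that it holds. Start the competitor with $k-\Delta$ of them. By postponing evictions, let it always hold exactly $k-\Delta$ contents, including those it would originally hold. This does not increase its misses.

Call a content a *plus* if only the competitor holds it, and a *minus* if only the ranking policy holds it. Between requests, if there are $n$ pluses then there are $n+\Delta$ minuses. List these contents from the highest rank down. The *profile* is $g=(g_1,\dots,g_n)$, where $g_i$ is the number of minuses above the $i$th plus. Put $g_0=0$.

We split request $d$ into three steps.

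- (i) Add $f_d$ to both caches. If it was a plus or a minus, it leaves the list.
- (ii) Replace $\succ_{d-1}$ by $\succ_d$.
- (iii) Each overfull cache evicts one content. This step is empty unless one of the caches missed.

**Lemma 1.** *Let $g$ and $g'$ be the profiles before and after a step, with lengths $n$ and $n'$.*

*(a) In step (ii), $g'_i\ge g_{(i-\kappa)_+}-\kappa$ for all $i$, where $\kappa=\kappa_d$.*

*(b) In step (iii), $|n'-n|\le1$. For each $i\le n'$, either $i\le n$ and $g_i'\ge g_i$, or $g_i'=n'+\Delta$.*

*Proof:* (a) The claim is trivial for $i\le\kappa$, which covers the case $\kappa=k$. Otherwise, consider all contents other than $f_d$ that are at or above the $i$th plus in the new order. They include $i$ pluses and $g'_i$ minuses. The old top set of the same size then includes at least $i-\kappa$ pluses and at most $g_i'+\kappa$ minuses. Hence $g_{i-\kappa}\le g_i'+\kappa$.

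(b) The ranking policy's eviction creates at most one plus, and the competitor's eviction removes at most one. Let $z$ be the $i$th plus after the step.

Suppose that the ranking policy evicts $z$ or a content above $z$. Then everything it keeps is above $z$, so $g_i'=n'+\Delta$. Otherwise, no plus is created at or above $z$, and no minus above $z$ is removed. The old $i$th plus then exists and is at or above $z$, so $g_i\le g'_i$. ∎

**2) A potential criterion.** Let $J_+$, $J_-$ and $J_0$ be the expected numbers of requests for a plus, for a minus, and for a content in neither cache. Then
$$L(\Phi_k)=J_++J_0,\qquad L'=J_-+J_0.$$

Consider a nonnegative function $\Psi$ of the profile that vanishes when $n=0$, and constants $\beta,s>0$. For a listed content $f$, let $c(f)$ be the change in $\Psi$ when $f$ is deleted, increased by $\beta$ if $f$ is a plus and decreased by $s$ if $f$ is a minus.

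**Lemma 2.** *Suppose that the following hold for some $\eta_1,\eta_2\in[0,1]$.*

- *(P1) We have $|c(f)|\le2$. The sum of $c(f)$ over any initial segment of the list that contains $m$ pluses is at most $\eta_1m$.*
- *(P2) Step (ii) increases $\Psi$ by at most $3\kappa_d$.*
- *(P3) Step (iii) increases $\Psi$ by at most $\eta_2$.*

*Then*
$$\beta J_+-sJ_-\le\eta_1J_++\eta_2(J_++J_-+J_0)+3\mathcal E.\tag{3}$$

*Proof:* Let $q$ attain $e_d$, and set $q=0$ on the dummies. On the list, $q$ is a nonnegative combination of indicators of initial segments. By (P1), $\sum_fq(f)c(f)\le\eta_1\sum_{f\text{ plus}}q(f)$. Replacing $q$ by $p_d$ gives
$$\sum_fp_d(f)c(f)\le\eta_1\sum_{f\text{ plus}}p_d(f)+3e_d.$$
Take expectations, add the changes of $\Psi$ in steps (ii) and (iii), and sum over $d$. The changes of $\Psi$ telescope to a nonnegative number, which gives (3). ∎

**3) The factor 2.** Take $\Psi(g)=\max_{0\le i\le n}(i-g_i)$, $\beta=1$ and $s=2$. Let $\tau$ be the first maximizer.

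Deleting the $j$th plus lowers $\Psi$ by exactly one if $j\le\tau$, and by zero or one otherwise. Deleting a minus raises $\Psi$ by zero or one. The sum in (P1) is therefore at most $(m-\tau)_+-g_m$. This is nonpositive, because $m-\tau\le g_m-g_\tau$.

By Lemma 1, step (ii) adds at most $2\kappa_d$, and step (iii) adds nothing. So (3) holds with $\eta_1=\eta_2=0$, and
$$L(\Phi_k)\le2L'+3\mathcal E.\tag{4}$$

**4) The smoothed potential.** From now on assume $\Delta\ge120000$, and set
$$\epsilon=\frac{400}\Delta\le\frac1{300},\qquad\beta=\frac1{100},\qquad s=\beta+3\epsilon\le2\beta.$$
Let $a_i=\min\{1,(\epsilon i^2)^{-1/3}\}$ and $b_i=a_1+\dots+a_i$. The $a_i$ are nonincreasing. By the inequality of arithmetic and geometric means,
$$b_n\le3(n/\epsilon)^{1/3}\le\epsilon n+2/\epsilon.\tag{5}$$

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. Put $\omega_j=1+\xi_j\in\{0,2\}$ and $Z_i=\xi_1+\dots+\xi_i$. Define
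$$v_i=\beta(i+Z_i)+b_i-sg_i,\qquad\Lambda(g)=\ln\sum_{i=0}^ne^{v_i}.$$
Since $v_0=0$, we have $\Lambda\ge0$. Flipping one sign changes $\Lambda$ by at most $2\beta$.

Smoothing a maximum by noise or by a log-sum is a standard device in online learning [13]. We need two additions. The concave term $b_i$ pays for fluctuations near the top of the list, and a cutoff on the noise keeps evictions cheap.

Let $\chi$ equal $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $\chi(1+y)=1-3y^2+2y^3$ for $0\le y\le1$. Then $|\chi'|\le3/2$, and $\chi'$ is $6$-Lipschitz. Put
$$\phi_n=\frac{\chi(\epsilon Z_n-\epsilon^2n)}{\mathbb E\chi(\epsilon Z_n-\epsilon^2n)},\qquad\mathbb E_n[\,\cdot\,]=\mathbb E[\phi_n\,\cdot\,].$$
The denominator is at least $\mathbb P(Z_n\le0)\ge1/2$, so $\phi_n\le2$. Our potential is
$$\Psi(g)=\mathbb E_n\Lambda(g).$$
This is a deterministic function of the profile. The signs play no part in the policy.

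**Lemma 3.** *(a) If $h(\xi_1,\dots,\xi_n)$ changes by at most one when a sign is flipped, then $|\mathbb E_{n+1}h-\mathbb E_nh|\le30\epsilon$.*

*(b) If $|h|\le K$, and the uniform average of $h$ over $\xi_j$ is nonpositive for all values of the other signs, then $\mathbb E_nh\le3K\epsilon$.*

*Proof:* (a) We may assume $n\ge1$ and $\mathbb E_nh=0$. Let $\bar h(z)=\mathbb E[h\mid Z_n=z]$. Flipping a uniformly chosen negative sign couples the conditional laws at $z$ and $z+2$, so $\bar h$ is $1$-Lipschitz. Since $\mathbb E_n\bar h(Z_n)=0$,
$$|\bar h(z)|\le\mathbb E_n|z-Z_n|\le|z|+2\sqrt n.$$
Let
$$\delta(y)=\tfrac12\big[\chi(y-\epsilon^2+\epsilon)+\chi(y-\epsilon^2-\epsilon)\big]-\chi(y).$$
Then $|\delta|\le5\epsilon^2$, and $\delta(y)=0$ for $y\le0$. Average over $\xi_{n+1}$ and use $\mathbf 1\{Z_n>\epsilon n\}\le|Z_n|/(\epsilon n)$. This gives
$$|\mathbb E_{n+1}h|\le2\big|\mathbb E[\delta(\epsilon Z_n-\epsilon^2n)\bar h(Z_n)]\big|\le10\epsilon^2\,\frac{\mathbb E\big[(|Z_n|+2\sqrt n)|Z_n|\big]}{\epsilon n}\le30\epsilon.$$

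(b) Let superscripts denote the value of $\xi_j$. The average of $\phi_nh$ over $\xi_j$ is the product of the two averages plus $(\phi_n^+-\phi_n^-)(h^+-h^-)/4$. The product is nonpositive, and $|\phi_n^+-\phi_n^-|\le6\epsilon$. ∎

**5) Conditions (P2) and (P3).** In step (ii), Lemma 1(a) gives $v_i'\le v_{(i-\kappa)_+}+(2\beta+1+s)\kappa$. Each old index is used at most $\kappa+1$ times. Thus $\Lambda$ grows by at most $1.04\kappa+\ln(\kappa+1)\le3\kappa$, which is (P2).

For step (iii), consider an index with $g'_i=n'+\Delta$. The sequence $i+Z_i$ is nondecreasing, and $Z_{n'}\le\epsilon n'+2/\epsilon$ wherever $\phi_{n'}>0$. There, by (5) and $\beta\Delta=4/\epsilon$,
$$v_i'\le\beta(n'+Z_{n'})+b_{n'}-s(n'+\Delta)\le-\epsilon n'-1/\epsilon.$$
All such indices together contribute at most $n'e^{-\epsilon n'-1/\epsilon}\le\epsilon$ to $e^{\Lambda(g')}$. By Lemma 1(b), every other index has $v'_i\le v_i$.

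Let $g^\circ$ consist of the first $\min\{n,n'\}$ entries of $g$. Lemma 3(a) now gives
$$\Psi(g')\le\mathbb E_{n'}\Lambda(g^\circ)+\epsilon\le\mathbb E_n\Lambda(g^\circ)+31\epsilon\le\Psi(g)+31\epsilon.$$
So (P3) holds with $\eta_2=31\epsilon$.

**6) Condition (P1).** Every minus has $c(f)\in[-s,0]$. We may therefore assume that $m\ge1$ and that the segment ends at the $m$th plus. Define
$$\pi_i=e^{v_i-\Lambda},\qquad A_j=\sum_{i<j}\pi_i,\qquad\Pi=\sum_{i\le m}\pi_i,$$
$$\tilde A_j=A_j-sA_j(1-A_j),\qquad V=\sum_{j=1}^mA_j(1-A_j).$$
We use the inequality
$$\ln\big(1+A(e^y-1)\big)\le Ay+y^2A(1-A),\qquad A\in[0,1],\ |y|\le1.\tag{6}$$
It follows by applying $e^z\le1+z+z^2$, valid for $|z|\le1$, to $y$ times a centered Bernoulli variable.

*Deleting the $j$th plus.* Let $\Lambda^{(j)}$ be the value of $\Lambda$ for the new profile, evaluated at the sign sequence with $\xi_j$ deleted. By Lemma 3(a) and the symmetry of $\phi_n$ in $\xi_1,\dots,\xi_n$, the number $c(f)$ is within $30\epsilon$ of $\mathbb E_n[\beta+\Lambda^{(j)}-\Lambda]$.

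The exponents in $\Lambda^{(j)}$ are $v_i$ for $i<j$ and $v_i-\beta\omega_j-a_i$ for $i>j$. Also $v_j\le v_{j-1}+1.02$. Hence
$$0\le\Lambda-\Lambda^{(j)}\le\ln(1+e^{1.02})<1.4,$$
which proves $|c(f)|\le2$. Moreover,
$$\begin{aligned}\beta+\Lambda^{(j)}-\Lambda&=-\beta\xi_j+\ln\Big(A_je^{\beta\omega_j}+\sum_{i>j}\pi_ie^{-a_i}\Big)\\&\le-\beta\xi_j+\ln\Big(1+A_j(e^{\beta\omega_j}-1)-0.63a_m(\Pi-A_j)\Big)\\&\le-\beta\xi_j+\beta\omega_jA_j+4\beta^2A_j(1-A_j)-0.6a_m(\Pi-A_j).\end{aligned}\tag{7}$$
The second line uses $1-e^{-a_i}\ge0.63a_m$ for $i\le m$, and the absence of the term $\pi_j$. The third uses (6), the bound $\ln(y-z)\le\ln y-z/y$, and $0.63e^{-2\beta}\ge0.6$.

*Deleting a minus.* There are $g_j-g_{j-1}$ minuses whose next plus is the $j$th. Deleting one raises $v_i$ by $s$ for all $i\ge j$. By (6), its value of $c(f)$ is
$$\mathbb E_n\ln(A_je^{-s}+1-A_j)\le\mathbb E_n[-s\tilde A_j].$$
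Since $s(g_j-g_{j-1})=\beta\omega_j+a_j-(v_j-v_{j-1})$, the minuses together contribute at most the $\mathbb E_n$-expectation of
$$-\sum_{j=1}^m(\beta\omega_j+a_j)\tilde A_j+\sum_{j=1}^m(v_j-v_{j-1})\tilde A_j.\tag{8}$$

We have $\tilde A_0=0$ and $0\le\tilde A_{i+1}-\tilde A_i\le(1+s)\pi_i$. Summation by parts, $\ln y\le2\sqrt y/e$ and the Cauchy–Schwarz inequality bound the last sum in (8):
$$\sum_{i<m}(\tilde A_{i+1}-\tilde A_i)\ln\frac{\pi_m}{\pi_i}\le\frac{2(1+s)}e\sqrt{m\pi_m(\Pi-\pi_m)}\le0.4\sqrt m\,\Pi.$$

*Combining the terms.* Add (7) for $j=1,\dots,m$ to (8). Use $\beta\omega_j(A_j-\tilde A_j)\le4\beta^2A_j(1-A_j)$ and $a_j\tilde A_j\ge0.6a_mA_j$. With $t=ma_m$, we obtain
$$\sum_fc(f)\le30\epsilon m+\mathbb E_n\big[-\beta Z_m+8\beta^2V+(0.4\sqrt m-0.6t)\Pi\big].\tag{9}$$
Lemma 3(b), applied to each $-\xi_j$, gives $\mathbb E_n[-Z_m]\le3\epsilon m$.

*Bounding $V$.* Fix all signs except $\xi_j$. Then $A_j=A(y+\beta\xi_j)$ for some $y$, where $A(z)=1/(1+e^z)$. We have $A'=-A(1-A)$, and $\ln(A(1-A))$ is $1$-Lipschitz. Hence, for either value of $\xi_j$,
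$$A(y-\beta)-A(y+\beta)\ge2\beta e^{-2\beta}A_j(1-A_j)\ge\beta A_j(1-A_j).$$
So $h=\beta A_j(1-A_j)+2\xi_jA_j$ satisfies Lemma 3(b) with $K=3$.

Put $Z^*=\max_{0\le i\le m}(Z_i-Z_m)\in[0,m]$. Then
$$-\sum_{j=1}^m\xi_jA_j=\sum_{i<m}\pi_i(Z_i-Z_m)\le\Pi Z^*.$$
Summing Lemma 3(b) over $j$ gives $\beta\,\mathbb E_nV\le2\,\mathbb E_n[\Pi Z^*]+9\epsilon m$. Substitute this in (9). Since $0.16+0.4\le0.6$ and $\Pi\le1$,
$$\sum_fc(f)\le31\epsilon m+0.16\,\mathbb E_n(Z^*-t)_++0.4(\sqrt m-t)_+.$$

If $a_m=1$, then $t=m$ and the last two terms vanish. Otherwise $t^3=m/\epsilon$. Doob's inequality for the reversed walk gives
$$\mathbb E_n(Z^*)^4\le2(4/3)^4\cdot3m^2\le20m^2.$$
As $(y-t)_+\le y^4/t^3$ for $y\ge0$, the last two terms total at most $3.6\epsilon m$. Thus (P1) holds with $\eta_1=35\epsilon$.

**7) Conclusion.** By (3) and then (4),
$$\beta\big(L(\Phi_k)-L'\big)\le66\epsilon L(\Phi_k)+34\epsilon L'+3\mathcal E\le166\epsilon L'+4\mathcal E.$$
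Therefore
$$L(\Phi_k)\le\Big(1+\frac{7\cdot10^6}\Delta\Big)L'+400\,\mathcal E.$$
For $1\le\Delta<120000$, this already follows from (4). Taking the infimum over competitors here and in (4) proves the theorem. ∎

### B. Proof of Theorem 2

Given a policy of size $k$, assign each admitted content to a slot until it is evicted. Retaining only a uniformly random set of $k-\Delta$ slots gives a causal policy that keeps each hit with probability $1-\Delta/k$. Writing $H=\mathcal H_k^*$, we get $\mathcal H^*_{k-\Delta}\ge(1-\Delta/k)H$.

For $1\le\Delta\le k$, Theorem 1 then yields
$$H-\mathcal H(\Phi_k)\le\frac{H\Delta}k+\frac{C(1-H)}\Delta+\frac Ck+\frac{C\mathcal E}D.$$
If $H\le1/k$, the theorem is trivial. Otherwise take $\Delta=\lfloor\sqrt{k(1-H)/H}\rfloor+1$, which is at most $k$. ∎

### C. Proof of Theorem 3

(a) Let $m=k-\Delta$. The process consists of rounds of $4m$ requests. Each round has $2m$ new contents, of which $m$ are marked.

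1. Request the $2m$ contents once each, in a fixed order.
2. Request $m$ of them again, uniformly without replacement. Let $X$ be the number of marked ones among these.
3. If $X\le m/2$, request the other $m$ in uniformly random order. Otherwise request $m$ further new contents.

Put a content at the top of the ranking after its first request and at the bottom after its second. At any time, the previously requested contents of positive popularity form a top segment and are equally popular. So $\mathcal E=0$ for every fixed choice of marks.

Let $R\in\{m,2m\}$ be the number of second requests in a round. The policy of size $m$ that stores the marked contents has exactly $R/2+(X-m/2)_+$ hits in the round.

Now choose the marks uniformly and independently in each round. The cache of $\Phi$ at the end of stage 1 is independent of the marks and the random order of that round. Only contents in this cache can produce hits in the round. By symmetry, each of the $2m$ contents is requested again with probability $\mathbb ER/(2m)$. So $\Phi$ has at most
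$$\frac{k\,\mathbb ER}{2m}\le\frac{\mathbb ER}2+\Delta$$
expected hits.

The variable $Y=X-m/2$ is symmetric, with $\mathbb EY^2=m^2/(4(2m-1))\ge m/8$. Convex functions of a sum have no larger expectation under sampling without replacement than with replacement [14, Theorem 4], so $\mathbb EY^4\le3m^2/16$. Hölder's inequality gives
$$\mathbb EY_+=\frac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt m}{20}.$$
Since $0.98k\le m\le k$, the average hit rate gap is at least
$$\frac{\sqrt m/20-\Delta}{4m}\ge\frac1{150\sqrt k}.$$
Some fixed choice of marks gives at least this gap.

(b) In each round, request $2k$ new contents, then one more new content, and then $k$ marked contents among the first $2k$, in a fixed order. Use the ranking of (a), except that after request $2k+1$ of the round the marked contents move to the top in their request order. Then all $e_d=0$, and the $\kappa_d$ total at most $k$ per round.

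Storing the marked contents gives $k$ hits per round. With uniform marks, the cache of $\Phi$ after request $2k$ is independent of them, so $\Phi$ averages at most $k/2$ hits. For some fixed marks, the gap is at least $k/(6k+2)\ge1/8$.

(c) Take the process of (a) with $m=1$, marking the first content of each round. A single slot that stores the marked content has $3$ misses per round. The ranking policy with one slot stores the second content and has $7/2$ expected misses per round.

Add $k-1$ permanent contents. At each step, request each of them with probability $1/k$, and advance the original process with probability $1/k$. Rank the permanent contents above all others, so that $\mathcal E=0$. Once they have all appeared, the ranking policy holds them and has one slot left for the original process. A competitor can hold them as well and use its last slot for the marked content. The ratio of expected misses tends to $7/6$. ∎

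### D. Proof of Theorem 4

We bound $\mathcal E$ by a standard likelihood and Hellinger argument (cf. [15]). Let $P_d$ be the true conditional law of the $d$th user-content pair, and let $P_d^\theta$ be its law under $\theta$. Let $\ell_d^*$ be the cumulative loss of the true model. Put
$$h_d(\theta)=1-\sum_{u,f}\sqrt{P_d(u,f)P_d^\theta(u,f)}.$$

Some $\theta^\circ\in\Theta$ is within $1/(2ND)$ of the truth in each coordinate. Since $\ln\sigma$ is $1$-Lipschitz, the logarithms of the weights (1) and of their sum each change by at most $1/(2D)$. Hence $\ell_d(\theta^\circ)\le\ell_d^*+1$ for all $d\le D$.

For each $\theta$, both
$$\exp\big(\ell_d^*-\ell_d(\theta)\big)\qquad\text{and}\qquad\exp\Big(\frac{\ell_d^*-\ell_d(\theta)}2+\sum_{l\le d}h_l(\theta)\Big)$$
are nonnegative supermartingales starting at one. For the second, this follows from $(1-h)e^h\le1$. By the maximal inequality and a union bound, with probability at least $1-2/D$, all $\theta$ and $d$ satisfy
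$$\ell_d(\theta)\ge\ell_d^*-\Gamma+1,\qquad\sum_{l\le d}h_l(\theta)\le\Gamma+\frac{\ell_d(\theta)-\ell_d^*}2.\tag{10}$$

On this event, $\theta^\circ$ is never discarded. The model $\theta$ in use before request $d$ has therefore survived, and $\ell_{d-1}(\theta)\le\ell_{d-1}^*+\Gamma+1$. By (10) and $h_d\le1$, we get $\sum_{l\le d}h_l(\theta)\le3\Gamma$.

Let $B$ be the number of models used. The discard times are independent of the random list. Its $i$th model is used only if it strictly outlasts the preceding $i-1$ models, which has probability at most $1/i$. Thus $\mathbb EB\le1+\ln|\Theta|\le\Gamma$.

The ranking agrees with the popularities of the model in use, so
$$e_d\le\|P_d-P_d^\theta\|_1\le\sqrt{8h_d(\theta)}.$$
On the event (10), the Cauchy–Schwarz inequality gives $\sum_de_d\le\sqrt{24DB\Gamma}$. Since $e_d\le1$ always, $\mathbb E\sum_de_d\le5\Gamma\sqrt D+2$.

Finally, $\kappa_d=0$ unless the model or the population changes. Therefore
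$$\mathcal E\le5\Gamma\sqrt D+2+k(\Gamma+T),$$
and Theorem 2 gives the result. ∎
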